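# Maximum-Likelihood SIS Network Reconstruction within a Known Graph Class: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum-likelihood reconstruction of a network from an SIS viral state trace is NP-hard if every graph is a candidate. We ask which prior knowledge of the topology removes this hardness. The estimate is restricted to a class of connected graphs that is closed under relabelling, such as the trees or the labellings of a known shape. The rates are known, there are no self-infections, and complexity is measured in the worst case over traces. For the sampled-time process we classify *every* class: under a non-uniform exponential time hypothesis, the problem has polynomial-size circuits if and only if the class has polynomially many labelled graphs. For the connected graphs of a hereditary class, we prove dichotomies between polynomial time and NP-hardness in both sampled and continuous time. In continuous time, further classes can be solved to any prescribed precision, by weighted matching. In particular, finding the most likely tree is NP-hard in both models, whereas finding the most likely friendship graph is NP-hard in sampled time and tractable in continuous time.

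## 1 Introduction

We study the reconstruction of an undirected, unweighted and connected network of $N$ nodes from one viral state trace of the susceptible-infected-susceptible (SIS) process. The infection rate $\beta$ and the curing rate $\delta$ are known, and there are no self-infections. Prasse and Van Mieghem [1] showed that maximum-likelihood (ML) reconstruction is NP-hard, and they stress that the true network may be as simple as a path or a star. Their estimate, however, ranges over all graphs. An observer who *knows* that the network is a star has only $N$ candidates to compare. An observer who knows that it is a path has $N!/2$, and it is not clear whether this knowledge helps.

By a *class* $\mathcal C$ we mean a set of connected graphs that is closed under isomorphism. Its graphs on the nodes $1,\dots,N$ form the set $\mathcal C_N$. The log-likelihood of a graph $H$, given the initial viral state, is denoted by $\ell(H)$.

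**Definition 1 (SIS Network Reconstruction within a Class).** Given a trace that has positive likelihood under some graph in $\mathcal C_N$, the problem $\mathrm{ML}(\mathcal C)$ is to find a graph in $\mathcal C_N$ that maximises $\ell$. A graph in $\mathcal C_N$ is a *$K$-approximate solution* if its log-likelihood is within $K$ of the maximum.

Definition 1 raises two questions:

1. *For which classes can $\mathrm{ML}(\mathcal C)$ be solved in polynomial time?*
2. *Does the answer depend on whether time is sampled, as in [1], or continuous?*

For Markov random fields, structural knowledge can help a great deal. The ML tree is found in polynomial time by the algorithm of Chow and Liu [3], although paths [4] and polytrees [5] are NP-hard. For SIS processes, reconstruction heuristics and sample complexity bounds are known [2, 6], but we are not aware of a complexity result for a restricted estimate. The closest classification is due to Jansen and Marx [7]. For patterns from a hereditary class, they show that subgraph isomorphism takes randomised polynomial time if deleting a bounded number of nodes leaves components with at most two nodes, and that it is NP-hard otherwise.

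We answer the first question for all classes in sampled time. Under a non-uniform exponential time hypothesis, $\mathrm{ML}(\mathcal C)$ has polynomial-size circuits only if $|\mathcal C_N|$ is polynomially bounded, in which case exhaustive search suffices (Theorem 11). For the connected graphs of a hereditary class, we obtain a dichotomy between polynomial time and NP-hardness in each time model (Theorem 12). The two dichotomies differ, so the answer to the second question is yes, unless P = NP.

Hardness does not automatically pass from a class to a larger one, because a larger class may contain graphs that fit the trace better for irrelevant reasons. We therefore design traces that force *every* graph of high likelihood to satisfy prescribed linear equations. We then show that every graph outside the easy cases has enough relabellings to encode an exact cover problem in such equations. The idea of composing a trace from repeated infections, which reward links, and constant transitions, which penalise links, is taken from [1].

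## 2 Sampled-Time and Continuous-Time SIS Process

For a graph $H$, let $h_{vz}$ be the elements of its adjacency matrix, $\mathcal N_H(v)$ the set of neighbours of node $v$, and $d_H(v)$ its degree. The cut size $c_H(Y)$ is the number of links with exactly one end in the node set $Y$.

The rates $\beta,\delta$ are fixed positive rationals. The sampling time $T=T(N)$ is any rational that is computable in time polynomial in $N$ and for which $1/T$ is polynomially bounded. We write $\beta_T=\beta T$ and $\delta_T=\delta T$, and we assume
$$\delta_TN+\beta_TN^2/4\le1. \tag{1}$$
If $Y$ is the set of susceptible nodes, then one step of the sampled-time process is one of the following transitions.

- **Curing.** A given node outside $Y$ cures, with probability $\delta_T$.
- **Infection.** A given node $v\in Y$ is infected, with probability $\beta_T|\mathcal N_H(v)\setminus Y|$.
- **No change.** The state is kept, with probability $1-\delta_T(N-|Y|)-\beta_Tc_H(Y)$.

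By (1), these are probabilities for every $H$.

A continuous-time trace lists the successive states with their rational holding times. Up to a constant that does not depend on $H$, its log-likelihood is
$$\ell(H)=\sum_{\text{infections }(v,Y)}\log|\mathcal N_H(v)\setminus Y|\;-\;\beta\int c_H(Y_t)\,dt. \tag{2}$$
Here $Y$ is the susceptible set just before the infection of $v$, and $Y_t$ is the susceptible set at time $t$. In continuous time, $T$ only serves as a unit of time.

## 3 Exact Cover

**Definition 2 ($k$-Cover).** An instance of $k$-cover is a list of non-empty subsets of a finite set of elements, such that every exact cover consists of $k$ sets. An exact cover is a sublist that contains each element exactly once. The task is to find one if it exists.

We assume that every element lies in some set, since otherwise the instance is trivial. We use two sources of instances.

**Linear three-dimensional matching.** Three-dimensional matching (3DM) is the case of triples with one element from each of three parts of equal size. It is NP-complete [8]. It remains so for *linear* instances, in which two triples share at most one element. Indeed, replace each triple $(x,y,z)$ by six new elements and the five triples
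$$(x',y',z'),\quad(x'',y'',z''),\quad(x,y',z''),\quad(x'',y,z'),\quad(x',y'',z).$$
The new elements can be covered exactly only by the first two triples or by the last three.

**Satisfiability.** We use a standard grouping argument, see for example [9]. Split a 3-CNF formula with $L=kj$ clauses into $k$ blocks of $j$ clauses. Introduce one element for each block, and one element for each variable $x$ and each two consecutive blocks among those that contain $x$. Introduce one set for each block and each satisfying assignment of the variables of that block. The set contains the element of its block. The element of $x$ and two blocks lies in the sets of the earlier block with $x=1$ and in the sets of the later block with $x=0$.

This element is covered exactly once if and only if the two chosen assignments agree on $x$. Hence we obtain a $k$-cover instance with at most $k8^j$ sets and $k+3L$ elements, which is solvable if and only if the formula is satisfiable.

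An arbitrary class may be undecidable, or may be rich only for a sparse set of sizes $N$. For such classes we use the following non-uniform form of the exponential time hypothesis [10].

**Hypothesis (Non-Uniform ETH).** There is an $\eta>0$ such that, for all sufficiently large $L$, no Boolean circuit of size $2^{\eta L}$ decides the satisfiability of all 3-CNF formulas with $L$ clauses.

## 4 Reduction of Exact Cover to SIS Network Reconstruction within a Class

A node set $U$ is a *module* if each node outside $U$ is adjacent to all nodes of $U$ or to none.

**Definition 3 (Defects).** The *twin defect* $\rho(G)$ is the least number of nodes outside a module that is an independent set or a clique. The *matching defect* $\mu(G)$ is the least number of nodes outside a module that induces a graph of maximum degree at most one, or the complement of such a graph.

We have $\mu\le\rho$. Both defects are invariant under complementation, and they do not increase when nodes are deleted. A star has $\rho\le1$. Paths and cycles with $N\ge5$ have only trivial modules, so $\rho=\mu=N-1$. A friendship graph consists of triangles that share one node, and for $N\ge5$ it has $\mu\le1$ and $\rho=N-2$.

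The results rest on four lemmas, which are proved in the Appendix. The first one turns equations into traces. A node set $Y$ is *refillable* for a set $\mathcal R$ of graphs if it comes with an order such that, in every graph of $\mathcal R$, each node of $Y$ has a neighbour that lies outside $Y$ or earlier in the order.

**Lemma 4 (Enforcing Equations).** *Let $\mathcal R$ be a set of connected graphs on $N\ge3$ nodes, and let $G\in\mathcal R$. Let $Z$ be a node set such that each $v\in Z$ has the same degree $d_v$ in all graphs of $\mathcal R$. Consider a list of equations in an unknown graph $H$, each with a refillable set $Y$, an integer $s\ge0$, and one of the following forms.*

- *Row equation: $|\mathcal N_H(v)\cap Y|=s$. Here $v\in Z\setminus Y$, $d_v\ge2$, $s<d_v$, and $v$ has a neighbour outside $Y$ in $G$.*
- *Cut equation: $c_H(Y)=s$. Here $Y\neq\emptyset$ and $s\le N^2/4$.*

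*Cut equations are allowed only in sampled time, and only under three conditions: $d_v\ge2$ for all $v\in Z$; the links with no end in $Z$ are the same in all graphs of $\mathcal R$; and for each such link, the set of the other $N-2$ nodes is refillable.*

*Given $G$, $Z$, the equations, the orders and an integer $K\ge0$, one can compute a trace with positive likelihood under $G$, in time polynomial in $N$, $K$ and the number of equations, such that the following holds. If some $H^*\in\mathcal R$ satisfies all equations, then every graph $H$ with $\ell(H)\ge\ell(H^*)-K$ satisfies all equations and has $d_H(v)=d_v$ for all $v\in Z$.*

*Proof.* Appendix A. ∎

Next, we describe the parts of a graph whose relabellings can store a solution. In the following two definitions, $G'$ is either $G$ or its complement.

**Definition 5 (Selector).** A *$(k,m)$-selector* in $G$ consists of disjoint node sets $R,P,W$, where $|R|=k$ and $S=R\cup P$ has $m$ nodes. In $G'$, each node of $R$ has exactly one neighbour in $W$, and the nodes of $P$ have none. In $G$, each node of $S$ has a neighbour outside $S$. Moreover, one of the following holds.

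- *Type I.* $W=\{v\}$, and $v$ has a neighbour outside $S$ in $G$.
- *Type II.* In $G'$, the set $S$ is independent and $R\cup W$ induces a perfect matching. In $G$, the degree is constant on $R$ and constant on $P$, no node of $S$ is adjacent to a node of degree one, and each node of $W$ has a neighbour outside $S\cup W$.

**Definition 6 (Cherries).** A *system of $k$ cherries* in $G$ consists of $k$ disjoint node triples $(w_i,a_i,b_i)$. In $G'$, node $w_i$ is adjacent to $a_i$ and $b_i$, and no link joins two different triples. All $a_i$ have the same degree, and so do all $b_i$.

**Lemma 7 (Unavoidable Structures).** *Let $k\ge2$ and $m\ge2k$, and let $G$ be a connected graph on $N\ge24k^2m$ nodes.*

1. *If $\rho(G)\ge(2k)^6$, then $G$ has a $(k,m)$-selector.*
2. *If $\mu(G)\ge(2k)^7$, then $G$ has a $(k,m)$-selector of type I or a system of $k$ cherries.*

*These structures can be found in time polynomial in $N$.*

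*Proof.* Appendix B. ∎

**Lemma 8 (Encoding Exact Cover).** *Let $k\ge2$, let $G\in\mathcal C_N$, and suppose that we are given either*

1. *a $(k,m)$-selector in $G$ and a $k$-cover instance with at most $m-k$ sets, or*
2. *a system of $k$ cherries in $G$ and a linear 3DM instance with parts of size $k/2$.*

*For a selector of type II, assume that time is sampled. Then a trace with positive likelihood under $G$ can be computed in time polynomial in $N$, $K$ and the size of the instance, such that the following holds. If the instance has an exact cover, then one can be read off in polynomial time from any $K$-approximate solution of $\mathrm{ML}(\mathcal C)$.*

*Proof.* Appendix C. ∎

Small defects lead to algorithms.

**Lemma 9 (Bounded Defects).**

1. *If $\rho\le k$ on $\mathcal C$ for a constant $k$, then $|\mathcal C_N|=O(N^k)$, and sampled-time $\mathrm{ML}(\mathcal C)$ has polynomial-size circuits. It has a polynomial-time algorithm if membership in $\mathcal C$ is decidable in polynomial time.*
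2. *If $\mu$ is bounded on $\mathcal C$ and membership is decidable in polynomial time, then a $2^{-p}$-approximate solution of continuous-time $\mathrm{ML}(\mathcal C)$ can be found in time polynomial in $p$ and the input size.*

*Proof.* Appendix D. ∎

We now state the main results. Each hardness statement holds even for $N^\alpha$-approximate solutions, for any fixed $\alpha$. Thus the likelihood cannot be approximated within a factor $\exp(N^\alpha)$ either.

**Theorem 10 (Large Defects Imply NP-Hardness).** *Suppose that, for every $j$, a graph $G\in\mathcal C$ with $\rho(G)\ge j$ can be constructed in time polynomial in $j$. Then $\mathrm{ML}(\mathcal C)$ is NP-hard in sampled time. If the same can be done with $\mu(G)\ge j$, then $\mathrm{ML}(\mathcal C)$ is also NP-hard in continuous time.*

Theorem 10 applies in both models to every class that contains all paths or all cycles, such as the trees or the connected planar graphs. In particular, SIS processes have no analogue of the Chow–Liu algorithm unless P = NP.

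**Theorem 11 (Every Class, Sampled Time).** *Assume the non-uniform ETH. For every class $\mathcal C$, the following are equivalent:*

1. *sampled-time $\mathrm{ML}(\mathcal C)$ has polynomial-size circuits;*
2. *$|\mathcal C_N|$ is bounded by a polynomial in $N$;*
3. *the twin defect is bounded on $\mathcal C$.*

The equivalence of statements 2 and 3 needs no hypothesis. For hereditary classes, that is, classes closed under deleting nodes, it is known from the study of their growth rates [11]. For these classes, we can dispense with the hypothesis altogether.

**Theorem 12 (Hereditary Classes).** *Let $\mathcal C$ consist of the connected graphs of a hereditary class.*

1. *In sampled time, $\mathrm{ML}(\mathcal C)$ is solvable in polynomial time if $\rho$ is bounded on $\mathcal C$, and it is NP-hard otherwise.*
2. *In continuous time, $\mathrm{ML}(\mathcal C)$ is solvable in polynomial time, to any precision in the sense of Lemma 9, if $\mu$ is bounded on $\mathcal C$, and it is NP-hard otherwise.*

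*Proof of Theorems 10–12.* Appendix E. ∎

By Theorem 10 and Lemma 9, the friendship graphs are NP-hard in sampled time and tractable in continuous time. The hardness holds for every sampling time allowed in Section 2, however small.

## 5 Conclusions

Under the non-uniform ETH, knowledge of a graph class makes sampled-time ML reconstruction tractable only if it leaves polynomially many candidates. Even knowing the exact shape of the network is not enough, unless all but a bounded number of its nodes are interchangeable.

Part of this hardness is caused by the sampled-time model itself. The logarithm of the probability of no change is strictly concave in the cut size, which couples links that have no node in common. In continuous time this coupling vanishes, and matchings become tractable. Among hereditary classes, nothing else changes.

Our results are worst-case statements about designed traces, which start with all nodes infected. We do not classify continuous-time reconstruction for non-hereditary classes in which the matching defect is unbounded but Theorem 10 does not apply.

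## Appendix A. Proof of Lemma 4

We first show that a trace can realise any positive combination of certain terms. We then choose a combination that fixes the degrees, and add one that enforces the equations.

### A.1 From Scores to Traces

For $1\le y\le N$ and $0\le c\le N^2/4$, define
$$\varphi_y(c)=\begin{cases}\log\big(1-\delta_T(N-y)-\beta_Tc\big)&\text{in sampled time,}\\-\beta_Tc&\text{in continuous time.}\end{cases}$$
By (1), the argument of the logarithm lies in $[\delta_T,1]$. A *term* is one of the functions
$$I_{v,Y}(H)=\log|\mathcal N_H(v)\setminus Y|\quad(v\notin Y),\qquad C_Y(H)=\varphi_{|Y|}(c_H(Y))\quad(Y\ne\emptyset),$$
where $Y$ is refillable. The empty set and all singletons are refillable, because the graphs in $\mathcal R$ are connected. Every finite value of a term has modulus at most $\Lambda=1+\log(N/\delta_T)$.

A *score* is a sum $F=\sum_{i=1}^J\omega_if_i$ of terms $f_i$ with weights $\omega_i>0$. Given an integer $M$, choose integers $n_i\ge1$ with $|n_i-M\omega_i|\le2$. Start with all nodes infected, and carry out the following three steps for each term $f_i$ in turn.

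1. Cure the nodes of $Y$, one by one.
2. If $f_i=I_{v,Y}$, cure and reinfect $v$, and do so $n_i$ times. If $f_i=C_Y$, keep the state for $n_i$ steps, or for time $n_iT$ in continuous time.
3. Reinfect the nodes of $Y$ in their given order.

In continuous time, all remaining holding times are chosen so that their sum is at most $1/(\beta N^2)$. They then change (2) by at most 1.

Up to constants that do not depend on $H$, step 1 contributes nothing to $\ell(H)$, and step 2 contributes $n_if_i(H)$. Step 3 contributes at most $N\log N$, and at least $0$ if $H\in\mathcal R$. Let $E_0=J(2\Lambda+N\log N)+1$. Then there is a constant $\ell_0$ such that
$$\ell(H)\le\ell_0+MF(H)+E_0\ \text{ for all }H,\qquad\ell(H)\ge\ell_0+MF(H)-E_0\ \text{ for }H\in\mathcal R. \tag{3}$$
The error $E_0$ does not depend on $M$.

### A.2 Two Concavity Inequalities

For integers $x\ge0$ and $1\le x_0\le N$ with $x\ne x_0$,
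$$x_0\log x-x\le x_0\log x_0-x_0-\frac1{6N}. \tag{4}$$
By concavity, it suffices to check $x=x_0\pm1$. These cases follow from $\log(1+u)\le u-u^2/2+u^3/3$ and $\log(1-u)\le-u-u^2/2$, with $u=1/x_0$.

In sampled time, $\beta_T\le|\varphi_y'|\le\beta_T/\delta_T$ and $\varphi_y''\le-\beta_T^2$. Since $\varphi_y'<0$, Taylor's theorem gives
$$\frac{\varphi_y(c)}{|\varphi_y'(s)|}+c\le\frac{\varphi_y(s)}{|\varphi_y'(s)|}+s-\sigma(c-s)^2, \tag{5}$$
with $\sigma=\beta_T\delta_T/2$. In continuous time, (5) holds with $\sigma=0$.

### A.3 Fixing the Degrees

Let
$$F_1=\sum_{v\in Z}\left(d_vI_{v,\emptyset}+\frac{C_{\{v\}}}{|\varphi_1'(d_v)|}\right).$$
If there are cut equations, call the links of $G$ with no end in $Z$ *outer links*. For each outer link $yz$, add to $F_1$ the term $I_{y,Y}=\log h_{yz}$, where $Y$ consists of the other $N-2$ nodes. If there are no cut equations, there are no outer links.

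Call $H$ *proper* if it contains all outer links and has $d_H(v)=d_v$ for all $v\in Z$. All graphs in $\mathcal R$ are proper. With $x=d_H(v)$, the summand of $v$ equals
$$\big(d_v\log x-x\big)+\Big(\frac{\varphi_1(x)}{|\varphi_1'(d_v)|}+x\Big).$$
By (4) and (5), $F_1$ takes the same finite value on all proper graphs, and it is smaller by at least $1/(6N)$ on all other graphs.

### A.4 Enforcing the Equations

Let $H$ be proper, and let $v\in Z$ with $d_v\ge2$. For $z\ne v$,
$$I_{v,\{z\}}(H)=\log d_v-\lambda_vh_{vz},\qquad\lambda_v=\log\frac{d_v}{d_v-1}\ge\frac1N.$$
Moreover, $h_{vz}=d_v-\sum_{z'\ne z}h_{vz'}$. Hence, on proper graphs, both $-h_{vz}$ and $+h_{vz}$ equal a score up to an additive constant. The same therefore holds for both functions below.

*Row equations.* Put $x=|\mathcal N_H(v)\setminus Y|$ and $x_0=d_v-s\ge1$. On proper graphs, the equation is equivalent to $x=x_0$. We use the function $x_0I_{v,Y}-x$. By (4), it takes one value on the proper graphs that satisfy the equation, and it is smaller by at least $1/(6N)$ on the other proper graphs.

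*Cut equations.* Let $c^Z_H(Y)$ count the links of the cut that have an end in $Z$, and let $u$ be the number of outer links in the cut. We use the function
$$\frac{C_Y(H)}{|\varphi_{|Y|}'(s)|}+c_H^Z(Y).$$
Every proper graph has $c^Z_H(Y)\le c_H(Y)-u$, with equality on $\mathcal R$. By (5), the function is therefore maximised over proper graphs by $H^*$. It is smaller by at least $\sigma$ on every proper graph with $c_H(Y)\ne s$.

Let $F_2$ be the sum of the resulting scores, and let $\Omega$ be its total weight. Define
$$F=F_2+6N(2\Lambda\Omega+1)F_1,\qquad\kappa=\min\Big\{\frac1{6N},\frac{\beta_T\delta_T}2\Big\}.$$
The value $F(H^*)$ is finite. A proper graph that violates an equation has $F(H)\le F(H^*)-\kappa$. A graph that is not proper gains at most $2\Lambda\Omega$ over $H^*$ in $F_2$, so it has $F(H)\le F(H^*)-1$.

Take $M=\lfloor(K+2E_0)/\kappa\rfloor+1$. By (3), both kinds of graph have $\ell(H)<\ell(H^*)-K$.

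The number of terms, the weights and $M$ are polynomially bounded, and their computation does not require $H^*$. Finally, every term that we used is finite at $G$. For the terms $I_{v,Y}$ of the row equations, this is the assumption that $v$ has a neighbour outside $Y$. By (3), the trace has positive likelihood under $G$. ∎

## Appendix B. Proof of Lemma 7

Let $\Delta=2k$. Every choice below is made by a greedy procedure or by the pigeonhole principle, and takes polynomial time.

### B.1 A Node of Intermediate Degree

Suppose that some node $v$ has at least $\Delta$ neighbours and at least $\Delta$ non-neighbours. Since $N\ge8m+1$, one of these two numbers is at least $4m$. Fix a breadth-first search tree of $G$ with root $v$.

If $v$ has at least $4m$ non-neighbours, take $G'=G$. Let $R$ consist of $k$ neighbours of $v$ with the fewest children. These are at most half of the neighbours, so at least $2m$ non-neighbours have their parent outside $R$. Among them, choose a set $P$ of $m-k$ nodes whose depths have equal parity.

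Otherwise $v$ has at least $4m$ neighbours, and we take $G'$ to be the complement. Let $R$ consist of $k$ non-neighbours of $v$ whose depths have equal parity. Let $P$ consist of $m-k$ neighbours of $v$ that are not parents of nodes in $R$.

In both cases, every node of $S$ has its parent outside $S$, and $v$ has a neighbour outside $S$. This is a selector of type I.

### B.2 Only Small and Large Degrees

We may now assume that each node is *low*, with fewer than $\Delta$ neighbours, or *high*, with fewer than $\Delta$ non-neighbours. Suppose that there are $x$ low and $y$ high nodes. Counting the links and non-links between them gives $xy\le(\Delta-1)(x+y)$, so $\min\{x,y\}<2\Delta$.

Choose $G'$ such that its set $B$ of high nodes has $|B|<2\Delta$. Let $\Gamma=G'-B$. All degrees in $\Gamma$ are below $\Delta$, so a ball of radius $r$ in $\Gamma$ has at most $\Delta^r$ nodes. Let $E$ consist of $B$ and of all nodes that, in $G'$, are non-adjacent to some node of $B$. Then $|E|\le2\Delta^2$.

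### B.3 First Statement

The isolated nodes of $\Gamma$ outside $E$ all have neighbourhood $B$ in $G'$, so they form an independent module of $G'$. Hence $\Gamma$ has at least $\rho(G)-2\Delta^2$ non-isolated nodes.

Call a node of $\Gamma$ *good* if, in $G$, it is not adjacent to a node of degree one. Suppose first that $G'=G$. Then every node that is not good has its own neighbour of degree one, and that neighbour is a good, non-isolated node of $\Gamma$. If $G'\ne G$, then the nodes of degree one in $G$ lie in $B$, so at most $2\Delta$ nodes are not good.

In either case, $\Gamma$ has at least $N/2-3\Delta$ good nodes. The number of good non-isolated nodes is at least
$$\frac{\Delta^6-2\Delta^2}2-2\Delta\ge k\Delta^4.$$

Among the good non-isolated nodes, at least $k\Delta^3$ have the same degree in $G'$. From these, choose a set $R$ of $k$ nodes with pairwise distances at least 4 in $\Gamma$. Let $W$ contain one $\Gamma$-neighbour of each. Then $R\cup W$ induces a perfect matching in $G'$.

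At least $N/2-3\Delta-k\Delta^2\ge m\Delta^2$ good nodes have distance at least 3 from $R$ in $\Gamma$. At least $m\Delta$ of them have the same degree. From these, choose a set $P$ of $m-k$ nodes that is independent in $\Gamma$. No link of $G'$ joins $P$ to $R\cup W$.

It remains to find the neighbours required by Definition 5. If $G'=G$, then $S$ is independent, so each of its nodes has a neighbour outside $S$. A node of $W$ has degree at least two, because its partner in $R$ is good, and it has only one neighbour in $S\cup W$. If $G'\ne G$, then every node of $\Gamma$ has degree at least $N-\Delta>m+k$ in $G$, which gives both requirements. We have found a selector of type II.

### B.4 Second Statement

Consider the components of $\Gamma$ that have at most two nodes and avoid $E$. Their union is a module of $G'$ that induces a graph of maximum degree at most one. Hence at least $\mu(G)-4\Delta^2\ge k\Delta^6$ nodes lie in components of $\Gamma$ with three or more nodes.

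Each such node has $\Gamma$-degree at least two, or is adjacent to a node that does. Thus at least $k\Delta^5$ nodes $w$ have two neighbours $a,b$ in $\Gamma$. Fix $a$ and $b$ for each $w$. For at least $k\Delta^3$ of these nodes, the pair of $G'$-degrees of $a$ and $b$ is the same. Among them, choose $k$ nodes with pairwise distances at least 4 in $\Gamma$. Their triples $(w,a,b)$ form a system of $k$ cherries. ∎

## Appendix C. Proof of Lemma 8

For any graph $H$, let $H'=H$ if $G'=G$, and let $H'$ be the complement of $H$ otherwise. Let $t_H(v,Y)$ be the number of neighbours of $v$ in $Y$ in the graph $H'$. For $v\notin Y$, the equation $t_H(v,Y)=1$ is a row equation with $s=1$ or $s=|Y|-1$.

In each case below, $\mathcal R$ consists of relabellings of $G$, so $\mathcal R\subseteq\mathcal C_N$. If some $H^*\in\mathcal R$ satisfies the equations, then every $K$-approximate solution has $\ell(H)\ge\ell(H^*)-K$, and Lemma 4 applies to it.

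### C.1 Selectors

Let $\mathcal R$ consist of the graphs obtained from $G$ by permuting the nodes of $S$. In such a graph, $t_H(y,W)=1$ for the $k$ nodes $y\in S$ that occupy the positions of $R$, and $t_H(y,W)=0$ for the other nodes of $S$. Every $k$-element subset of $S$ occurs in this way.

Assign the sets of the instance to distinct nodes of $S$. For an element $e$, let $Y_e$ consist of the nodes whose set contains $e$. Then $1\le|Y_e|\le m-k$. Each $Y_e$ is refillable in any order, because in every graph of $\mathcal R$ each node of $S$ has a neighbour outside $S$. Consider the equations
$$\sum_{y\in Y_e}t_H(y,W)=1\quad\text{for all elements }e. \tag{6}$$
If the instance has an exact cover, then it has $k$ sets, so some $H^*\in\mathcal R$ satisfies (6). Conversely, if any graph $H$ satisfies (6), then the sets assigned to the nodes with $t_H(y,W)>0$ form an exact cover. It remains to enforce (6).

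*Type I.* Take $Z=\{v\}$. Then (6) is the row equation $t_H(v,Y_e)=1$. Node $v$ has a neighbour in $S$ and a neighbour outside $S$, so $d_v\ge2$. If $G'=G$, then $s=1<d_v$. Otherwise $s<m-k=|P|<d_v$. Thus Lemma 4 applies.

*Type II.* In every $H\in\mathcal R$, the set $S$ is independent or a clique, and the degree of $y\in S$ is determined by $t_H(y,W)$. Hence, on $\mathcal R$, the three cut sizes
$$c_H(W),\qquad c_H(Y_e),\qquad c_H(Y_e\cup W)$$
depend only on $|Y_e|$ and on the left-hand side of (6). For each $e$, some graph of $\mathcal R$ makes that left-hand side equal to 1. We impose three cut equations, with the values that the cut sizes take in that graph.

A graph of $\mathcal R$ that satisfies (6) satisfies these cut equations. Conversely, in *every* graph $H$, the number of links between $Y_e$ and $W$ equals
$$\tfrac12\big(c_H(Y_e)+c_H(W)-c_H(Y_e\cup W)\big).$$
So the cut equations imply (6).

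We check the conditions of Lemma 4. The sets $W$ and $Y_e\cup W$ are refillable, with $W$ ordered first. Let $Z$ consist of the nodes outside $S$ that have degree at least two. The neighbour of a node of degree one lies in $Z$, because it is not in $S$ and $N\ge3$. Hence the links with no end in $Z$ are the links inside $S$, which are the same throughout $\mathcal R$.

If such a link $yz$ exists, then $S$ is a clique. The other $N-2$ nodes are then refillable: first take $S\setminus\{y,z\}$, and then the remaining nodes by increasing distance from $S$. Thus Lemma 4 applies.

### C.2 Cherries

Let $q=k/2$, $W=\{w_i\}$, $S_a=\{a_i\}$ and $S_b=\{b_i\}$. Let $\mathcal R$ consist of the graphs obtained by permuting $S_a$ and $S_b$ separately, and take $Z=W\cup S_a\cup S_b$. These permutations preserve all degrees.

Take two disjoint copies of the 3DM instance. Identify the three parts of the first copy with
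$$\{w_1,\dots,w_q\},\qquad\{a_{q+1},\dots,a_{2q}\},\qquad\{b_1,\dots,b_q\},$$
and those of the second copy with the remaining nodes of $W$, $S_a$ and $S_b$. Then no triple contains both $w_i$ and $a_i$.

Fix $w\in W$, and let its triples be $(w,a^j,b^j)$ for $j=1,\dots,r$. By linearity, the $a^j$ are distinct and the $b^j$ are distinct. With $Y_w=\{b^1,\dots,b^r\}$, impose
$$t_H(w,Y_w)=1,\qquad t_H\big(w,(Y_w\setminus\{b^j\})\cup\{a^j\}\big)=1\quad(j=1,\dots,r). \tag{7}$$
For each $y\in S_a\cup S_b$ with $d_G(y)\ge2$, also impose
$$t_H(y,W)=1. \tag{8}$$

These row equations meet the conditions of Lemma 4. Suppose that $G'=G$. Then $s=1$, and the degrees concerned are at least two. Node $w_i$ has the neighbour $a_i$ outside every set in its equations (7). A node $y$ in (8) has only one neighbour in $W$, so it has another outside $W$. All sets are refillable through the links of the cherries. If $G'\ne G$, then every node of $Z$ has degree at least $3(k-1)>k$, while all sets have at most $k$ nodes. This gives all the conditions.

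If the instance has an exact cover, relabel $G$ so that the two ends of the cherry of each $w$ are the other two elements of its chosen triple. This graph satisfies (7) and (8).

Conversely, let $H$ satisfy the conclusion of Lemma 4. By (7), each $w$ is adjacent in $H'$ to exactly one $b^j$, and also to the corresponding $a^j$. Select this triple. Each $y\in S_a\cup S_b$ has at most one $H'$-neighbour in $W$. This follows from (8) if $d_G(y)\ge2$. Otherwise $G'=G$, and it follows from $d_H(y)=1$. Hence the $k$ selected triples are disjoint, and they form an exact cover of both copies. ∎

## Appendix D. Proof of Lemma 9

A graph with $\mu\le k$ consists of a module $U$ and at most $k$ other nodes. Its *frame* records the set of these other nodes, the links among them, which of them are adjacent to $U$, and whether $U$ induces a matching or the complement of one. It also records the number $j$ of matched pairs, while the other $|U|-2j$ nodes of $U$ are unmatched. All graphs with the same frame are isomorphic, so one membership test decides whether they belong to $\mathcal C$.

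If $\rho\le k$, we may take $j=0$, and then the frame determines the graph. There are $O(N^k)$ such frames. We compare the sampled-time likelihoods of those in $\mathcal C$ exactly, since they are rationals with polynomially many bits. For circuits, the list $\mathcal C_N$ is built in. This proves the first statement.

For the second statement, we go through all $O(N^{k+1})$ frames in $\mathcal C$. The cut size satisfies $c_H(Y)=\sum_{v\in Y}|\mathcal N_H(v)\setminus Y|$. Hence (2) is a sum over the nodes $v$ of functions of $\mathcal N_H(v)$ alone.

Given the frame, the neighbourhoods of the nodes outside $U$ are fixed. The neighbourhood of $v\in U$ is determined by its partner. Let $g(v,u)$ be the contribution of $v$ if its partner is $u$, and let $g(v)$ be its contribution if it is unmatched.

Form an auxiliary graph on $U$ and $|U|-2j$ dummy nodes. Join $u,v\in U$ with weight $g(u,v)+g(v,u)$, and join $v\in U$ to each dummy node with weight $g(v)$. Omit the links of weight $-\infty$. A perfect matching of maximum weight gives a best graph with this frame, and it is found in polynomial time [12]. Computing all contributions to $p+O(\log N)$ binary places gives the stated precision. ∎

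## Appendix E. Proofs of Theorems 10, 11 and 12

Throughout, we apply Lemma 8 with $K=\lceil N^\alpha\rceil$. Its trace always satisfies the promise in Definition 1. The reductions make one call to $\mathrm{ML}(\mathcal C)$ and accept if the answer yields an exact cover.

### E.1 Proof of Theorem 10

Take a linear 3DM instance with parts of size $q$, and set $k=2q$ and $m=k^2+k$. Two disjoint copies of the instance form a $k$-cover instance with at most $2q^2\le m-k$ sets.

Construct $G\in\mathcal C$ whose relevant defect is at least $(2k)^7$. Its size $N$ is polynomial in $k$, and $N\ge(2k)^7\ge24k^2m$. In sampled time, Lemma 7 provides a selector. In continuous time, it provides a selector of type I or a system of $k$ cherries. In each case, Lemma 8 completes the reduction. ∎

### E.2 Proof of Theorem 11

By Lemma 9, statement 3 implies statements 1 and 2. Suppose now that $\rho$ is unbounded on $\mathcal C$, and fix $k\ge2$. For infinitely many $N$, there is a graph $G\in\mathcal C_N$ with $\rho(G)\ge(2k)^6$. For such an $N$, taken sufficiently large, define $j$ and $m$ by
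$$48k^38^j\le N<384k^38^j,\qquad m=2k8^j.$$
Then $N\ge24k^2m$, so $G$ has a $(k,m)$-selector by Lemma 7.

By Appendix C.1, permuting $S$ produces at least $\binom mk$ distinct graphs in $\mathcal C_N$. Since $m>N/(192k^2)$ and $k$ is arbitrary, statement 2 fails.

Suppose that statement 1 holds. By Section 3, a 3-CNF formula with $L=kj$ clauses gives a $k$-cover instance with at most $k8^j\le m-k$ sets and at most $N$ elements. We build $G$ and its selector into a circuit and apply Lemma 8. This decides satisfiability with a circuit of size at most $N^\gamma$, where $\gamma$ does not depend on $k$. We have
$$N^\gamma\le(384k^3)^\gamma\,2^{3\gamma L/k}.$$
For $k>6\gamma/\eta$, this is less than $2^{\eta L}$ for infinitely many $L$, which contradicts the hypothesis. ∎

### E.3 Proof of Theorem 12

Let $\mathcal H$ be the hereditary class.

**Bounded defect.** By Lemma 9, we only need a membership test for the graphs described by the frames of Appendix D. Up to isomorphism, such a graph is given by one of finitely many choices for the nodes outside $U$, their links and the kind of $U$, together with the numbers of matched pairs and of unmatched nodes in $U$.

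For each choice, the pairs of numbers that give a graph in $\mathcal H$ form a downward closed subset of $\mathbb N^2$. The complement of such a set has finitely many minimal elements (Dickson's lemma). Membership in $\mathcal H$ is therefore decided by a fixed finite table. Connectivity is checked directly.

**Unbounded defect.** Let $\pi$ be $\rho$ or $\mu$, and suppose that $\pi$ is unbounded on $\mathcal C$. We verify the assumption of Theorem 10 by a Ramsey argument, a method also used in [7]. If $\mathcal H$ contains all paths, we use the paths. Otherwise the graphs in $\mathcal C$ have diameter at most some constant $D$, because shortest paths are induced.

For every $k\ge2$, apply Lemma 7 with $m=2k$ to a graph $G\in\mathcal C$ with $\pi(G)\ge(2k)^7$. We obtain a root node and $k$ tuples of at most three nodes, such that the root and any $j\ge2$ of the tuples induce a graph with $\pi\ge j-2$. There are three cases.

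- *Type I.* The root is $v$, and the tuples are disjoint pairs of a neighbour and a non-neighbour of $v$. A module that does not contain $v$ misses all $j$ neighbours or all $j$ non-neighbours. A module as in Definition 3 that contains $v$ has at most one of the neighbours or at most one of the non-neighbours. Hence $\rho\ge\mu\ge j-1$.
- *Type II, which occurs only for $\pi=\rho$.* The root is arbitrary, and the tuples are the links of the matching on $R\cup W$. An independent set of $G'$ misses a node of each link, and a clique contains at most two of their nodes. Hence $\rho\ge j$.
- *Cherries.* The root is arbitrary, and the tuples are the cherries. A set that induces maximum degree at most one in $G'$ misses a node of each cherry. A set that does so in the complement of $G'$ meets at most two cherries. Hence $\mu\ge j-2$.

Extend each tuple to a list that contains shortest paths in $G$ from its nodes to the root. Pad the lists to the common length $3(D+1)$ by repeating the root. Colour each pair of indices $i<i'$ by the pattern of equalities and adjacencies among the entries of list $i$ followed by list $i'$. The number of colours depends only on $D$.

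By Ramsey's theorem, for every $j$ and sufficiently large $k$, there are $j$ lists whose pairs all have the same colour. Their nodes induce a connected graph in $\mathcal H$ with $\pi\ge j-2$. This graph is determined up to isomorphism by $j$ and the colour.

One colour occurs for arbitrarily large $j$, and hence, by discarding lists, for all $j\ge2$. For this fixed colour, the graph is constructed in time polynomial in $j$: write down $j$ lists, and identify and join their entries as the colour prescribes. Theorem 10 now gives NP-hardness. ∎
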